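# Exactness of the $L_\infty$ Penalty Function at Singular Stationary Points with One Degenerate Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask at which singular stationary points the $L_\infty$ penalty function is exact for every objective of a given smoothness. We treat analytic constraints of which one is degenerate, the other active ones being regular equalities. Suppose that the degenerate constraint is an equality whose reduced Hessian is semidefinite and of corank at most two. Then exactness holds for all analytic objectives precisely at Arnold's singularities $D_k$, $E_6$, $E_7$, $E_8$, with prescribed signs, and at the Whitney umbrella. The least $s$ for which all $C^s$ objectives are covered is 3 for $D_4$, 4 for $D_5$ and $E_6$, 5 for $E_7$ and $E_8$, and the largest odd integer below $k$ for $D_k$, $k\ge6$. At the umbrella some $C^\infty$ objective is not covered. In higher corank, with a nonzero semidefinite Hessian and a generic cubic term, all $C^4$ objectives are covered.

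*Key words:* Nonlinear optimization, Exact penalty function, Singular stationary point, Simple singularity.

## 1. Introduction

We study the problem

$$\min_{u\in\Re^n}\ f(u)\tag{1.1}$$
$$s.t.\quad c_i(u)=0,\qquad i=1,\dots,m_e;\tag{1.2}$$
$$\phantom{s.t.}\quad c_i(u)\ge0,\qquad i=m_e+1,\dots,m.\tag{1.3}$$

The trust region algorithms of Yuan [1] and Zhang [2] solve it through the $L_\infty$ penalty function. Their penalty parameter stays bounded unless the iterates approach an infeasible stationary point or a singular stationary point. A singular stationary point is defined by the constraints alone, so one may ask whether every such point defeats the penalty function for some objective. The answer depends on the smoothness of the objective. For the constraint $z^2=x^3+y^5$, the penalty function is exact at the origin for every $C^5$ objective having a local solution there, but not for every such $C^4$ objective.

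Exactness for a given objective is equivalent to calmness [3], and it follows from the second order sufficient conditions [4]. For a whole class of objectives it is usually derived from an error bound [5, 6], and the Kuhn–Tucker conditions can in turn be derived from it [7]. Avakov, Arutyunov and Izmailov [8] obtained exactness without the usual constraint qualification for 2-regular equality constraints. The singularities in Table 1 below are beyond these criteria. They are not 2-regular, they have no error bound even with exponent $1/2$, and they violate Guignard's condition, the weakest constraint qualification for $C^1$ objectives [9].

The closest earlier work is in real algebraic geometry. Ruiz [10] and Fernando [11] determined the surface germs in $\Re^3$ on which every nonnegative analytic function is a sum of squares, and Fernando [12] showed that these are the surface germs from which such functions extend nonnegatively to $\Re^3$. In three variables our list is theirs, and for analytic objectives exactness on the list follows from their results. We do not use those results. Our contribution is to show that, in corank at most two and in any dimension, the list is also necessary for exactness, and to find the least number of derivatives that the objective needs at each entry. We also treat the generic case in higher corank.

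Section 2 defines the order of exactness and lists the singularities. Section 3 contains four preliminary lemmas. Exactness is proved in Section 4. Section 5 gives the counterexamples and the classification, and Section 6 concludes.

## 2. The Penalty Function and the Singularities

Let $v(u)$ be the largest violation of (1.2)–(1.3) at $u$, and let $v_u(d)$ be the largest violation at $d$ of the constraints linearized at $u$. The penalty function is

$$P_\sigma(u)=f(u)+\sigma v(u).\tag{2.1}$$

**Definition 2.1** ([1]). *A feasible point $u^*$ is a singular stationary point if there are infeasible points $u_j\to u^*$ such that $\min\{v_{u_j}(d):\|d\|_\infty\le v(u_j)\}/v(u_j)\to1$.*

**Definition 2.2.** *A feasible point $u^*$ is exact for a class of objectives if, for every $f$ in the class for which $u^*$ is a local solution of (1.1)–(1.3), $u^*$ is a local minimizer of $P_\sigma$ for some $\sigma$. The order of $u^*$ is the least integer $s\ge1$ such that $u^*$ is exact for $C^s$.*

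If a feasible point is not singular stationary, then from each nearby $u$ a step of length $O(v(u))$ reduces $v$ by a fixed factor. Repeating such steps reaches a feasible point within distance $O(v(u))$, so the order is 1. Hence every point that is not of order 1 is a singular stationary point.

**Assumption 2.3.** *The constraints are analytic near $u^*$. All active constraints but one are equalities with linearly independent gradients. On the manifold defined by these equalities, the remaining constraint has a critical point at $u^*$ and does not vanish identically near $u^*$.*

Take analytic coordinates $(\xi,u')$ centered at $u^*$, where $\xi$ consists of the values of the regular equalities. Setting $\xi=0$ changes $f$ and the remaining constraint by $O(|\xi|)=O(v)$. Conversely, any objective on the manifold extends as a function of $u'$ alone. Exactness for $C^s$, $C^\infty$ or analytic objectives is therefore unchanged by restriction to the manifold.

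From now on we thus have $u^*=0$ and a single analytic constraint, written as $c=0$ or $c\le0$, with $c(0)=0$, $\nabla c(0)=0$ and $c\not\equiv0$. Put $H=\nabla^2c(0)$. If $H$ is positive semidefinite, of rank $q$ and corank $p$, the splitting lemma [13] gives analytic coordinates in which

$$c=|z|^2-F(w),\qquad z\in\Re^q,\quad w\in\Re^p,\quad F(w)=O(|w|^3).\tag{2.2}$$

Let $F_3$ be the cubic part of $F$. When $p=2$ we write $w=(x,y)$. We shall prove that for $q\ge1$ the orders are as follows.

**Table 1**

| Type | $F(x,y)$ | Order $s$ |
|---|---|---|
| $D_4$ ($k=3$) | $x^2y-y^3$ | 3 |
| $D_5$ ($k=4$) | $x^2y+y^4$ | 4 |
| $D_{k+1}$, $k\ge5$ | $x^2y+(-y)^k$ | $k$ if $k$ is odd, $k-1$ if $k$ is even |
| $E_6$ | $x^3+y^4$ | 4 |
| $E_7$ | $x^3+xy^3$ | 5 |
| $E_8$ | $x^3+y^5$ | 5 |
| $D_\infty$ (umbrella) | $x^2y$ | exact for analytic objectives, not for $C^\infty$ |

## 3. Some Preliminary Results

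All estimates are meant in a small neighborhood of the origin, and $C$ denotes a positive constant that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. In this section and the next,

$$f\in C^2,\qquad f(0)=0,\qquad f\ge0\ \text{ on }\{c=0\}.\tag{3.1}$$

For either form of the constraint, exactness follows once we show that $f\ge-C|c|$.

The first lemma is the familiar concavity argument for penalty functions.

**Lemma 3.1.** *If $H$ has a negative eigenvalue, then $f\ge-Cc$ on $\{c>0\}$.*

*Proof.* Choose $d$ with $d^THd<0$. If $c(u)>0$, then $t\mapsto c(u+td)$ has small zeros $t_1<0<t_2$. For a $C^2$ function $\phi$, the value $\phi(0)$ is a convex combination of $\phi(t_1)$ and $\phi(t_2)$ minus $\frac12|t_1|t_2\phi''(\tau)$, for some $\tau\in(t_1,t_2)$. Applied to $c$ this gives $|t_1|t_2\lesssim c(u)$. Applied to $f$ it gives $f(u)\ge-C|t_1|t_2$. □

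The next lemma shows that an error of size $|\nabla c|^2$ is harmless. Its proof adapts Glaeser's gradient estimate for nonnegative functions [14].

**Lemma 3.2.** *If $f\ge-C(|c|+|\nabla c|^2)$, then $f\ge-C'|c|$ for some $C'$.*

*Proof.* Let $\Lambda$ bound the Hessians of $f$ and $c$. Let $f(u)<0$ and $\gamma=|\nabla c(u)|$. We may assume $|c(u)|<\gamma^2/(4\Lambda)$, since otherwise the claim is immediate. Put $d=\nabla c(u)/\gamma$ and $T=\gamma/(2\Lambda)$.

For $|t|\le T$ the derivative of $c(u+td)$ is at least $\gamma/2$. So this function has a zero $t_0$ with $|t_0|\le2|c(u)|/\gamma<T$. On the same segment $|c|+|\nabla c|^2\lesssim\gamma^2$. Thus $\phi(t)=f(u+td)$ satisfies

$$-C\gamma^2\le\phi(\pm T)\le\pm\phi'(0)T+\tfrac12\Lambda T^2 .$$

It follows that $|\phi'|\lesssim\gamma$ on $[-T,T]$, and $f(u)\ge\phi(t_0)-C\gamma|t_0|\ge-C|c(u)|$. □

When $c$ has the form (2.2) with $q\ge1$, we put

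$$b(w)=f(w,0),\qquad a(w)=\nabla_zf(w,0),\qquad \omega=|F|+|\nabla F|^2,\qquad r=|w| .$$

If $f\in C^s$, then $b\in C^s$ and $a\in C^{s-1}$.

**Lemma 3.3.** *After subtracting a multiple of $c$ from $f$, we have*

$$b\ge|a|\sqrt F\quad\text{wherever }F\ge0.\tag{3.2}$$

*Moreover, $f\ge-C|c|$ holds if $f\ge-C(|z|^2+\omega)$, and in particular if*

$$|a|^2\lesssim b+C\omega.\tag{3.3}$$

*Proof.* We have $f=b+a^Tz+O(|z|^2)$. Minimizing $a^Tz$ over $|z|^2=F$ gives $b+CF\ge|a|\sqrt F$. Replacing $f$ by $f-Cc$ replaces $b$ by $b+CF$, which gives (3.2).

The second statement follows from Lemma 3.2, because $|z|^2+\omega\approx|c|+|\nabla c|^2$. The last follows from $a^Tz\ge-\varepsilon|a|^2-|z|^2/(4\varepsilon)$ with a small fixed $\varepsilon$. □

Smoothness will let us transfer inequalities from one side of the origin to the other.

**Lemma 3.4.** *Let $g(y)$ be a $C^s$ function of one variable.*

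1. *Let $L\le s$ be odd. If $g\ge0$ on one side of $0$ and $g\ge-o(|y|^{L-2})$ on both sides, then $g\ge-C|y|^L$.*
2. *Let $0<\nu\le s$. If $g\gtrsim|y|^\nu$ on one side of $0$ and $g\ge-o(|y|^\nu)$ on both sides, then $g\gtrsim y^j$ on both sides for an even integer $j\le\nu$.*

*Proof.* In case 1, either $g=O(|y|^L)$ or its first nonzero Taylor term $\lambda y^j$ has $j<L$. An odd $j$ would satisfy $j\le L-2$, which the two-sided bound excludes. So $j$ is even, and the one-sided bound gives $\lambda>0$.

In case 2, $g$ is not $o(|y|^\nu)$, so its first nonzero Taylor term has degree at most $\nu$. The two-sided bound forces this term to be positive on both sides. □

## 4. Exactness

The next three lemmas use the following assumption.

**Assumption 4.1.** *The constraint has the form (2.2) with $q\ge1$, and $F$ is an entry of Table 1 other than $D_\infty$. The function $f$ is $C^s$, with $s$ as in the table, and (3.1)–(3.2) hold.*

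We shall use the exponents

$$(\theta,e)=\big(\tfrac{k-1}2,\,k\big),\quad\big(\tfrac43,\,4\big),\quad\big(\tfrac32,\,\tfrac92\big),\quad\big(\tfrac53,\,5\big)$$

for $D_{k+1},E_6,E_7,E_8$ respectively, and put $x_0=|y|^\theta$ and $\rho=|y|^e$. Then

$$F(x_0X,y)=\rho\,F(X,\operatorname{sign}y),\qquad F(x_0,y)\ge0.\tag{4.1}$$

For the types $E$, we also have $F(-x_0,y)=0$ for at least one sign of $y$. The open cone $U=\{F_3>0\}$ has the property that $U\cup(-U)$ is dense.

**Lemma 4.2.** *We have $\nabla b(0)=0$ and $a(0)=0$. Either (3.3) holds, or all of the following hold: $F$ is not of type $D_4$; the quadratic part of $b$ is $hx^2$ with $h\ge0$; $b(0,y)=O(y^4)$; and $a_y(0)=0$.*

*Proof.* For the types $D$, we have $F\ge0$ near the origin along the directions $(0,-1)$ and $(\pm2,1)$, so $\nabla b(0)=0$. For the types $E$, $U=\{x>0\}$, so $\nabla b(0)=(\lambda,0)$ with $\lambda\ge0$. On a half-branch $x=-x_0$ of $F=0$ we have $0\le b=-\lambda|y|^\theta+O(y^2)$, so $\lambda=0$.

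Along rays in $U$, (3.2) now gives $|a|\lesssim r^{1/2}$, so $a(0)=0$. The quadratic part $Q$ of $b$ is nonnegative on $U$, hence everywhere. If $Q$ is definite, then $|a|^2\lesssim r^2\lesssim b$.

Suppose that $Q=\xi^2$ in linear coordinates $(\xi,\eta)$. Outside any sector $|\xi|\le\varepsilon|\eta|$ we again have $r^2\lesssim b$. Inside a narrow sector we distinguish two cases.

(i) *$F_3$ does not vanish on the $\eta$-axis.* Then $r^3\lesssim\omega$ in the sector. On one half-axis $F\approx r^3$ and $b=O(r^3)$, so $|a|\lesssim r^{3/2}$ there and $a_\eta(0)=0$. Hence $|a|^2\lesssim\xi^2+r^4$. Since $b=\xi^2+O(r^3)$, (3.3) follows.

(ii) *The $\eta$-axis is a simple zero line of $F_3$.* For every entry of Table 1, such a line lies in $\{F=0\}$. Thus $b(0,\eta)\ge0$. Since $b_\xi(0,\eta)=O(\eta^2)$, we get $b\ge\xi^2/4-C\eta^4$. In the sector, $\eta^4\lesssim|\nabla F|^2$. At $\xi=\pm|\eta|^{3/2}$, with a suitable sign, $F\approx|\eta|^{7/2}$ and $b=O(|\eta|^3)$. So $|a|\lesssim|\eta|^{5/4}$ there and $a_\eta(0)=0$. Again (3.3) follows.

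Next let $Q=0$ and let $F$ be of type $D_4$. Along rays in $U$ we get $|a|\lesssim r^{3/2}$, so $a=O(r^2)$ and $|a|^2\lesssim\omega$. Also $|\nabla b|\lesssim r^2$, and the distance from $w$ to $\{F=0\}$ is $O(|F|/r^2)$. Hence $b\ge-C|F|$, and (3.3) holds.

In the remaining cases $F$ is not of type $D_4$, so $s\ge4$, and $Q=hx^2$. Write $b(0,y)=\lambda y^3+O(y^4)$. On the curve $x=2y^2$, $y>0$, we have $F\gtrsim y^5$ and $b=\lambda y^3+O(y^4)$, so $\lambda\ge0$. For $y<0$, we have $F\ge0$ at $x=|y|^{5/3}$ for $E_8$, and at $x=0$ for the other types. There $b=\lambda y^3+O(|y|^{10/3})$, so $\lambda=0$. On the first curve (3.2) now gives $|a|\lesssim y^{3/2}$. Thus $a_y(0)=0$. □

**Lemma 4.3.** *If the second alternative of Lemma 4.2 holds with $h>0$, then (3.3) holds.*

*Proof.* The equation $b_x=0$ defines a $C^{s-1}$ curve $x=\varphi(y)=O(y^2)$. Put

$$g(y)=b(\varphi(y),y),\quad A(y)=a(\varphi(y),y),\quad G(y)=F(\varphi(y),y),\quad\delta=x-\varphi(y).$$

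Then $g\in C^s$, because $g'=b_y(\varphi(y),y)$. Also $A\in C^{s-1}$, $A=O(y^2)$, and

$$b-g\approx\delta^2,\qquad|a-A|\lesssim|\delta|.\tag{4.2}$$

*Step 1.* We find an integer $L\le s+1$ with $G=O(|y|^L)$ and $|y|^L\lesssim\omega(\varphi(y),y)$, for which one of the following holds.

- **(E)** $L$ is even, and for each $y$ there is an $x$ with $|\delta|\lesssim|y|^{L/2}$ and $F(x,y)\gtrsim y^L$.
- **(O)** $L$ is odd, $L\le s$, and $G=\kappa y^L+O(|y|^{L+1})$ with $\kappa\ne0$. For each $y$ there is an $x$ with $\delta^2=o(|y|^{L-2})$ and $F(x,y)\ge0$.

For $E_6$, (E) holds with $L=4$ and $\delta=0$. For $E_8$, (O) holds with $L=5$ and $x=x_0$. For $E_7$, write $\varphi=\kappa y^2+O(|y|^3)$. If $\kappa\ne0$, (O) holds with $L=5$ and $x=0$. If $\kappa=0$, then $|F_x|\approx|y|^3$ on the curve, and (E) holds with $L=6$ and $x=y^3$.

For $D_{k+1}$ put $l=\lceil k/2\rceil\le s-1$. If $\varphi=O(|y|^l)$, then $G=(-y)^k+O(|y|^{k+1})$ and we take $L=k$. In this case (E) holds with $\delta=0$ if $k$ is even, and (O) holds with $x=x_0$ if $k$ is odd.

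Otherwise $\varphi=\mu y^j+O(|y|^{j+1})$ with $\mu\ne0$ and $2\le j<l$. Then $2j+1\le\min(k,s)$, and

$$G=\mu^2y^{2j+1}+(-y)^k+O(y^{2j+2}).$$

So (O) holds with $L=2j+1$ and $x=x_0$, unless $2j+1=k$ and $\mu^2=1$. In that exceptional case $G=O(y^{k+1})$ and $|F_x|\approx|y|^{j+1}$ on the curve. Then (E) holds with $L=k+1$ and $\delta=\pm K|y|^{j+1}$, for a large constant $K$ and the sign that increases $F$.

*Step 2.* We have

$$g\ge-C|y|^L.\tag{4.3}$$

In case (E) this follows from (3.2) and (4.2). In case (O), $g\ge0$ on the side where $G>0$, and $g\ge-o(|y|^{L-2})$ on both sides, so Lemma 3.4(1) applies.

*Step 3.* We show that

$$|A|^2\lesssim g+C|y|^L.\tag{4.4}$$

This follows from (4.3) if $A=O(|y|^{L/2})$. Otherwise, since $\lceil L/2\rceil\le s-1$, we have $|A|\approx|y|^i$ for an integer $i$ with $2\le i<L/2$. In both cases (E) and (O), $2i+1\le s$. We claim that $g\gtrsim|y|^\nu$ on one side of $0$, for some $\nu<L$ with $\nu\le2i+1$.

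If $L\le2i+2$, take the point $x$ in (E), or, in case (O), take $\delta=0$ on the side where $G>0$. Then (3.2) and (4.2) give $g\ge|y|^{i+L/2}/C-C|y|^L$. So $\nu=i+L/2$ will do.

If $L>2i+2$, then $L>6$ and $F$ is of type $D$. For $y>0$ take $\delta=\pm\varepsilon y^{i+1/2}$ with $\varphi\delta\ge0$. For small $y$,

$$F=G+2y\varphi\delta+y\delta^2\ge\tfrac12\varepsilon^2y^{2i+2}.$$

Hence $g\ge(\varepsilon/C-C\varepsilon^2)y^{2i+1}$, with $C$ independent of $\varepsilon$. Fixing a small $\varepsilon$ proves the claim with $\nu=2i+1$.

By (4.3) and Lemma 3.4(2), $g\gtrsim y^{2i}\approx|A|^2$ on both sides. This proves (4.4).

*Step 4.* Since $\nabla^2F=O(r)$, Taylor's formula shows that for every $\varepsilon>0$, near the origin,

$$|y|^L\lesssim\omega(\varphi(y),y)\le C_\varepsilon\,\omega(x,y)+\varepsilon\delta^2 .$$

With a small $\varepsilon$, (4.2) and (4.4) give $b+C\omega\gtrsim|A|^2+\delta^2\gtrsim|a|^2$. □

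**Lemma 4.4.** *If the second alternative of Lemma 4.2 holds with $h=0$, then $f\ge-C|c|$.*

*Proof.* *Step 1.* Along rays in $U$, (3.2) gives $|a|\lesssim r^{3/2}$, so $a=O(r^2)$ and $\nabla a=O(r)$.

The cubic part $b_3$ of $b$ is nonnegative on the half-plane $\overline U$. Hence $b_3=yR$ for the types $D$ and $b_3=xR$ for the types $E$, where $R$ is a positive semidefinite quadratic form. Let $\lambda\ge0$ be the coefficient of $y^2$ in $R$. For the types $D$, $\lambda=0$ by Lemma 4.2. For the types $E$, on a half-branch $x=-x_0$ of $F=0$ we have $0\le b=-(\lambda+o(1))|y|^{2+\theta}$, so again $\lambda=0$. Thus $R$ is a multiple of $x^2$, and $b_3$ is a multiple of $F_3$.

Put $b_0(y)=b(0,y)$, $b_1(y)=b_x(0,y)=O(|y|^3)$ and $A(y)=a(0,y)=O(y^2)$. Define

$$E=\begin{cases}\rho+x^2|y|+x^4&\text{for the types }D,\\ \rho+|x|^3&\text{for the types }E,\end{cases}\qquad W(y)=\frac{b_1^2x_0^2}{\rho}+|A|^2,\qquad W(0)=0 .$$

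We have $b_{xx}=O(|y|+x^2)$ for the types $D$ and $b_{xx}=O(|x|+y^2)$ for the types $E$. Taylor's formula in $x$ and Young's inequality give

$$b=b_0+b_1x+O(E),\qquad|a-A|^2\lesssim x^2r^2\lesssim E,\qquad|b_1x|\lesssim\sqrt{WE},\qquad E\lesssim\omega+\rho.\tag{4.5}$$

For the term $x^4$ in the last estimate we used $F_y=x^2+O(|y|^{k-1})$.

*Step 2.* We show that

$$W\lesssim\rho,\qquad\text{or}\qquad W\lesssim|y|^M\lesssim b_0\ \text{ for some }M<e.\tag{4.6}$$

For $D_{k+1}$, $W=b_1^2/|y|+|A|^2$. The functions $b_1$ and $A$ are $C^{s-1}$, and $s-1\ge\lfloor k/2\rfloor+1$. So either $W\lesssim\rho$, or $W\approx|y|^M$ for an integer $M$ with $4\le M\le k-1\le s$.

In the latter case take $y>0$ and $x=\pm\varepsilon y^{(M-1)/2}$ with $b_1x\le0$. For small $y$ we have $F\approx E\approx\varepsilon^2y^M$ and $|a-A|=o(y^{M/2})$. By (3.2) and (4.5),

$$b_0\ge|b_1x|+|a|\sqrt F-CE\ge(\varepsilon/C-C\varepsilon^2)\,y^M .$$

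Also $b_0\ge0$ for $y<0$, since $F(0,y)>0$ there. Fixing a small $\varepsilon$ and applying Lemma 3.4(2) gives $b_0\gtrsim|y|^M$.

For the types $E$, we have $6+2\theta-e>4$, so $W\lesssim y^4$. This settles $E_6$. For $E_7$ and $E_8$, write $b_0=\lambda y^4+O(|y|^5)$. If $\lambda>0$, (4.6) holds with $M=4$.

If $\lambda\le0$, take $y>0$ and $x=x_0/2$ for $E_7$, or $x=\pm x_0/2$ for $E_8$. At these points $F\approx\rho$, so (3.2) and (4.5) give $|a|\sqrt F-b_1x\le C\rho$. For $E_7$ we already know that $b_1x_0=O(\rho)$, and for $E_8$ we may choose the sign so that $b_1x\le0$. Hence $|A|\lesssim\sqrt\rho$ and $|b_1|x_0\lesssim\rho$ for $y>0$. By Taylor's formula the same bounds hold for $y<0$. Thus $W\lesssim\rho$.

*Step 3.* In the second case of (4.6), $\rho=o(b_0)$. By (4.5), $b\ge b_0/2-CE$ and $|a|^2\lesssim b_0+E$. Since $E\lesssim\omega+\rho$, (3.3) follows.

Finally let $W\lesssim\rho$. Since $b(x_0,y)\ge0$, (4.5) gives $b_0\ge-C\rho$. Hence $b\ge-CE$ and $|a|^2\lesssim E$, so

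$$f\ge-C(|z|^2+\omega+\rho).$$

By Lemma 3.3 it remains to consider points with $|z|^2+\omega<\rho$. At such points $X=x/x_0$ and $Z=z/\sqrt\rho$ are bounded.

Keep $y$ fixed. By (4.1), $c/\rho=|Z|^2-F(X,\pm1)$. This polynomial in $(X,Z)$ has zeros. Its gradient vanishes at none of them, because the real roots of $F(\cdot,\pm1)$ are simple. So there is a zero within distance $O(|c|/\rho)$ of $(X,Z)$.

On bounded sets of $(X,Z)$ we have

$$|\nabla_zf|\lesssim|a|+|z|\lesssim\sqrt\rho,\qquad x_0|f_x|\lesssim x_0|b_x|+x_0|z|(|y|+|z|)\lesssim\rho .$$

The second estimate uses $x_0|b_1|\lesssim\rho$, the bounds on $b_{xx}$, and $\theta+1\ge e/2$. Thus $f/\rho$ has bounded gradient in $(X,Z)$, uniformly in $y$. Comparing with the nearby zero of $c$ gives $f\ge-C|c|\ge-C(|z|^2+\omega)$. □

**Theorem 4.5.** *Let $c$ have the form (2.2) with $q\ge1$ and $F$ in Table 1, and let the constraint be $c=0$ or $c\le0$. If $F$ is not of type $D_\infty$, the origin is exact for $C^s$, with $s$ as in the table. If $F$ is of type $D_\infty$, it is exact for analytic objectives.*

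*Proof.* The first statement follows from Lemmas 3.3 and 4.2–4.4. Let $F=x^2y$ and let $f$ be analytic, so that $\omega\approx x^2|y|+x^4$. The proof of Lemma 4.2 applies unchanged.

Suppose $h>0$, and use the notation of Lemma 4.3. If $\varphi\not\equiv0$, it has a finite order $j$. Then (O) holds with $L=2j+1$ and $x=0$, and Steps 2–4 apply. If $\varphi\equiv0$, then $g\ge0$. Either $A\equiv0$, or $|A|\approx|y|^i$ for some $i$. In the latter case the choice $\delta=\varepsilon y^{i+1/2}$ in Step 3 gives $g\gtrsim y^{2i+1}$ for $y>0$, and so $g\gtrsim|A|^2$ by Lemma 3.4(2). In both cases (4.2) gives $|a|^2\lesssim b$.

Suppose $h=0$, and use the notation of Lemma 4.4 with $\rho=0$, $E=x^2|y|+x^4$ and $W=b_1^2/|y|+|A|^2$. Then (4.5) holds and $b_0\ge0$. Either $W\equiv0$, or $W\approx|y|^M$ for some $M$, in which case Step 2 gives $W\lesssim b_0$. In both cases (4.5) implies (3.3). □

The reduction of Section 3 also handles the generic case in higher corank.

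**Theorem 4.6.** *Let $c$ have the form (2.2) with $p,q\ge1$, and let the constraint be $c=0$ or $c\le0$. Suppose that $\nabla F_3\ne0$ on $\Re^p\setminus\{0\}$, and that $F_3$ is not the product of a linear form and a definite quadratic form. Then the origin has order 3 or 4.*

For $p\ge3$ these hypotheses hold on an open dense set of cubic forms.

*Proof.* Suppose that a nonzero linear form $\ell$ is nonnegative on $U=\{F_3>0\}$. Since $F_3$ is odd, $\ell F_3\ge0$ everywhere. Then $F_3=\ell R$ with $R$ semidefinite, and $R$ is definite because $F_3$ has no nonzero critical point. This is excluded.

Let $f\in C^4$ satisfy (3.1)–(3.2). It follows that $\nabla b(0)=0$. As in Lemma 4.2, $a(0)=0$ and the quadratic part of $b$ is positive semidefinite. Let $N$ be its kernel, $b_3$ the cubic part of $b$, and $a_1$ the linear part of $a$. Note that $\omega\approx|F_3|+r^4$.

Let $d\in N$ be a unit vector. For a large constant $K$ and small $t>0$ with $t\ge|F_3(d)|$, the two points $w=\pm td+Kt^2\nabla F_3(d)$ satisfy $F(w)\ge t^4$. So (3.2) gives

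$$t^2|a(w)|\le\pm t^3b_3(d)+Ct^4,$$

with constants independent of $d$. Hence $|b_3(d)|\lesssim|F_3(d)|$, this bound being trivial when $|F_3(d)|$ is not small. If $F_3(d)=0$, the same inequality gives $a_1(d)=0$. If $F_3(d)\ne0$, then $a_1(d)=0$ as in case (i) of Lemma 4.2.

Write $w=\eta+\xi$ with $\eta\in N$ and $\xi\perp N$. Then $|a|^2\lesssim|\xi|^2+r^4$, and

$$b\ge|\xi|^2/C-C\big(|F_3(w)|+|\xi|r^2+r^4\big).$$

This implies (3.3), so the order is at most 4.

For the lower bound, let $\chi\ge0$ be a nonzero smooth function on the unit sphere with support in $\{F_3<0\}$. The $C^2$ function $f=-r^{5/2}\chi(w/r)$ vanishes at all feasible points near the origin. On a ray in $z=0$ where $\chi>0$, we have $f\approx-r^{5/2}$ and $c=O(r^3)$. So the origin is not exact for $C^2$. □

## 5. Counterexamples and the Classification

**Lemma 5.1.** *Let $q\ge1$ and let $F$ be in Table 1. The origin is not exact for $C^{s-1}$, and for $D_\infty$ it is not exact for $C^\infty$.*

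*Proof.* Put $t_+=\max(t,0)$. Let $\psi(y)=\exp(1/y)$ for $y<0$ and $\psi(y)=0$ for $y\ge0$. Let $\chi(x,y)\ge0$ be smooth off the origin and homogeneous of degree zero, with support in $|x|\le-y$, and equal to 1 where $|x|\le-y/2$. Table 2 lists an objective and a curve in $z=0$ for each type.

**Table 2**

| Type | $f$ | Curve | $-f$ on the curve | Size of $c$ |
|---|---|---|---|---|
| $D_{k+1}$, $k$ odd | $x^2-y_+^{k-1/2}$ | $x=0$, $y>0$ | $y^{k-1/2}$ | $y^k$ |
| $D_{k+1}$, $k\ge6$ even | $(x-y^{k/2-1})^2-(-y)_+^{k-3/2}$ | $x=y^{k/2-1}$, $y<0$ | $\lvert y\rvert^{k-3/2}$ | $\lvert y\rvert^{k-1}$ |
| $D_5$ | $\chi\lvert y\rvert^{9/4}(\lvert y\rvert^{3/2}-x)$ | $x=2\lvert y\rvert^{3/2}$, $y<0$ | $\lvert y\rvert^{15/4}$ | $y^4$ |
| $E_6$ | $\chi\lvert y\rvert^{9/4}(\lvert y\rvert^{4/3}+x)$ | $x=-2\lvert y\rvert^{4/3}$, $y<0$ | $\lvert y\rvert^{43/12}$ | $y^4$ |
| $E_7$ | $(x+y^2)^2-y_+^{9/2}$ | $x=-y^2$, $y>0$ | $y^{9/2}$ | $y^5$ |
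| $E_8$ | $x^2-(-y)_+^{9/2}$ | $x=0$, $y<0$ | $\lvert y\rvert^{9/2}$ | $\lvert y\rvert^5$ |
| $D_\infty$ | $x\psi(y)$ | $x=-\psi(y)$, $y<0$ | $\psi^2$ | $\lvert y\rvert\psi^2$ |

Each $f$ has the required smoothness. For $D_5$ and $E_6$, it is a sum of homogeneous functions of degree greater than 3 that are smooth off the origin.

Each $f$ is nonnegative where $y$ is zero or has the sign opposite to that on the curve. Where $y$ has the sign shown, the condition $F\ge0$ implies

- $x^2\ge y^{k-1}$ for odd $k$, and $x^2\le|y|^{k-1}$ for even $k$;
- $x\ge-|y|^{4/3}$ for $E_6$, $x\ge0$ for $E_7$, and $x\ge|y|^{5/3}$ for $E_8$;
- $x=0$ for $D_\infty$.

So $f\ge0$ at all feasible points near the origin. Along the curve, $c>0$ and $f/c\to-\infty$. □

**Lemma 5.2.** *Let $c$ have the form (2.2) with $q\ge1$ and $p\le2$. Suppose that no analytic change of coordinates brings it to a form in Table 1. Then some quadratic polynomial with nonzero gradient at the origin has a local minimum there on $\{c\le0\}$.*

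*Proof.* It suffices to find an analytic $f$ with these properties, because $f(u)\le f(0)+\nabla f(0)^Tu+K|u|^2$ for large $K$, in any coordinates.

If $F_3=0$, which includes the case $p=0$, take $f=K|w|^2-z_1$. If $p=1$ and $F_3=\kappa w^3\ne0$, take $f=\kappa w$.

Let $p=2$ and $F_3\ne0$. By the real classification of singularities [13], an analytic change of coordinates brings $F$ to one of the forms

$$x^2y\pm(-y)^k\ (k\ge3),\quad x^2y,\quad x^3\pm y^4,\quad x^3+xy^3,\quad x^3+y^5,\quad x^3+O(|x|y^4+y^6).$$

The form $x^2y$ covers the nonisolated case with $F_3=x^2y$. To see this, straighten the smooth branch tangent to $y=0$ and apply the splitting lemma in $x$ to $F/y$.

The forms missing from Table 1 are $x^2y-(-y)^k$, $x^3-y^4$ and the last one. For these, $F\ge0$ implies $y\ge0$, $x\ge0$ and $x+Ky^2\ge0$ respectively. We take $f=y$, $f=x$ and $f=x+Ky^2$. □

**Theorem 5.3.** *Let Assumption 2.3 hold, and consider the reduced problem with constraint $c=0$ or $c\le0$.*

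1. *If $H$ is indefinite, the origin has order 2.*
2. *If $H$ is positive semidefinite, nonzero and of corank at most two, the following are equivalent:*
   - *(a) the origin is exact for analytic objectives;*
   - *(b) the origin is a Kuhn–Tucker point for every quadratic objective for which it is a local solution;*
   - *(c) in suitable analytic coordinates, $c=|z|^2-F(x,y)$ with $F$ in Table 1.*

   *When they hold, the last column of Table 1 is correct.*
3. *If $H=0$ and the constraint is an equality, exactness fails for some quadratic objective.*

Since the sign of an equality constraint is free, this covers every equality constraint in at most three variables.

*Proof.* 1. Lemma 3.1, applied to $c$ and $-c$, gives exactness for $C^2$. Let $\chi\ge0$ be a nonzero smooth function on the unit sphere with support in $\{d^THd>0\}$. The $C^1$ function $-|u|^{3/2}\chi(u/|u|)$ vanishes at all feasible points near the origin. Since $c=O(|u|^2)$, it shows that the order is not 1.

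2. If the origin minimizes $P_\sigma$ locally, then $\nabla f(0)=0$, because $c=O(|u|^2)$. So (a) implies (b). A Kuhn–Tucker point at the origin requires $\nabla f(0)=0$, so (b) implies (c) by Lemma 5.2. Theorem 4.5 shows that (c) implies (a). The orders follow from Theorem 4.5 and Lemma 5.1.

3. Choose a unit vector $d$ at which the lowest homogeneous part of $c$ does not vanish. Near the origin, a narrow double cone about $\pm d$ contains no other feasible point. For small $\varepsilon>0$, the objective $f=|u|^2-(1+\varepsilon)(d^Tu)^2$ is nonnegative outside this cone. But $f(td)=-\varepsilon t^2$, while $c(td)=O(|t|^3)$. □

## 6. Conclusions and Discussions

A singular stationary point need not destroy the exactness of the $L_\infty$ penalty function. For one degenerate analytic equality with nonzero Hessian of corank at most two, there are two possibilities. Either some quadratic objective has a solution there that is not a Kuhn–Tucker point, or the penalty function is exact for every analytic objective. The finite orders that occur in the second case are 2, 3, 4 and all odd integers from 5 on. In particular, no fixed class $C^s$ detects all the points that are exact for smooth objectives.

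These results concern local minimizers of $P_\sigma$. They do not show that the penalty parameters generated by the algorithms of [1, 2] stay bounded, since those algorithms test only first order information. It would be useful to have an update rule that exploits exactness at the points of Table 1. We also leave open the choice between 3 and 4 in Theorem 4.6, the full classification in corank three and higher, and the case of several degenerate constraints.
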